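# Optimal accuracy of interval observers for an SIR-SI model of vector-borne disease with uncertain reporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the proportion of susceptible hosts can be bounded in the SIR-SI model studied by Aronna and Bliman. Each time-varying transmission rate is known within a factor $e^\eta$ and the incidence within a factor $e^\sigma$, with $\eta,\sigma\le1$. The rates lie in a fixed positive range that allows an endemic state, the infection is present, and the susceptibles stay above a fixed level. Accuracy is measured by the worst-case long-run mean of the logarithmic width of the interval. For a small host birth rate $\mu$, the optimum is $2\eta+\Theta(\sigma\sqrt\mu)$ when $\eta$ is at most a small multiple of $\sigma$, and $\Theta(\sigma)$ otherwise. The lower bound holds for all estimators, and the upper bound is achieved by an explicit observer of dimension 8. Observers that propagate only componentwise bounds, as those of Aronna and Bliman do, keep a worst-case width of order at least $\sigma$ for all gains, even when the rates are known exactly.

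## I. Introduction

Whether dengue or a similar infection can spread in a community depends on the proportion of susceptible people. This proportion is rarely measured, and has to be inferred from case reports. The reports cover only a fraction of the infections, and that fraction changes over time.

Aronna and Bliman [1] constructed *interval observers* [8] for this problem, using an SIR-SI model with uncertain transmission rates and exactly measured incidence. Their observers bound each state component, and their analysis rests on the positivity of the error dynamics. In their simulation, an uncertainty of 10% on the rates leaves an error of about 20% on the susceptibles. They also point out that the construction extends to bounded measurement noise [1, Remark 1].

We ask how far these results can be improved when the incidence carries a bounded relative error. Under the assumptions of Sections II and III, the two sources of uncertainty behave differently. As long as $\eta$ is small relative to $\sigma$, the uncertainty on the rates costs exactly $2\eta$ in mean logarithmic width. The reporting error costs only $\Theta(\sigma\sqrt\mu)$, however it fluctuates, where $\mu$ is the small birth rate of the hosts. The method of [1] cannot reach this order with any gains. With known rates, it loses a factor of order at least $\mu^{-1/2}$.

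Interval observers for directly transmitted diseases appear in [3], [6], and point observers for epidemic models in [9], [13]; see also the survey [5]. Tightest interval estimators are studied for linear systems in [2]. Statistical reconstruction of the susceptibles from under-reported cases is developed in [4], [7]. We know of no earlier matching upper and lower bounds for guaranteed estimation in the present model.

Several ideas used below are borrowed. Changing coordinates to obtain a cooperative system is a standard design tool [11], [14], and the loss suffered by componentwise bounds is a form of the wrapping effect [12]. The square root comes from the same balance as in the differentiation of noisy signals [10]. Our general lower bound uses subharmonic resonance, known for the forced SIR model [15], and the scaling ambiguity of susceptible reconstruction [4].

Section II states the problem, and Section III gives the assumptions and two preliminary lemmas. Section IV treats componentwise observers. The new observer is defined in Section V. The main results (Theorems 3 and 4) are in Section VI, followed by a numerical illustration in Section VII and conclusions in Section VIII. The longer proofs are in the Appendix.

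## II. Statement of the problem

Let $S$, $I$ and $V$ be the proportions of susceptible hosts, infective hosts and infective vectors. The model of [1] is

$$
\begin{aligned}
\dot S&=\mu(1-S)-y,\\
\dot I&=y-gI,\\
\dot V&=b(t)(1-V)I-\nu V,\\
y&=a(t)SV,
\end{aligned}\tag{1}
$$

with $g=\gamma+\mu$. Here $\mu$ and $\nu$ are the birth and death rates of hosts and vectors, $\gamma$ is the recovery rate, and $y$ is the host incidence. The transmission rates $a,b$ are measurable functions of time. In the notation of [1], $(S,I,V)=(S_h,I_h,I_v)$ and $(a,b,\mu,\nu)=(\beta_{vh},\beta_{hv},\mu_h,\mu_v)$.

Fix $0<\underline\beta<\overline\beta$ and $\underline S\in(0,1)$, and set

$$\mathcal D=\{(S,I,V):\ S\ge\underline S,\ I>0,\ S+I\le1,\ 0<V\le1\}.$$

The available information consists of a closed initial box $\mathcal B_0\subset[\underline S,1]\times(0,1]^2$ and of positive measurable signals $a^\pm,b^\pm,y^\pm$. The signals $a^\pm,b^\pm$ take values in $[\underline\beta,\overline\beta]$, and

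$$a^+\le e^\eta a^-,\qquad b^+\le e^\eta b^-,\qquad y^+\le e^\sigma y^-.\tag{2}$$

For instance, if the reported fraction of cases varies arbitrarily between $r^-$ and $r^+$, then $e^\sigma=r^+/r^-$.

A solution of (1) is *compatible* on a time interval if, on that interval, it stays in $\mathcal D$ and

$$a^-\le a\le a^+,\qquad b^-\le b\le b^+,\qquad y^-\le y\le y^+.$$

It is *feasible* if it starts in $\mathcal B_0$ and is compatible on $[0,\infty)$. The information is called a *record* if it admits at least one feasible solution.

An *estimator* assigns to each record measurable functions $S^\pm\ge0$ such that $S^-\le S\le S^+$ for every feasible solution. It need not be causal or finite-dimensional. We write

$$W(t)=\ln\frac{S^+(t)}{S^-(t)},\qquad \langle f\rangle=\limsup_{T\to\infty}\frac1T\int_0^Tf(t)\,dt.$$

*Our goal is to determine the best guaranteed mean width*

$$E(\eta,\sigma,\mu)=\inf_{\text{estimators}}\ \sup_{\text{records}}\ \langle W\rangle .$$

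## III. Model assumptions and properties

The numbers $\gamma,\nu>0$ and $\underline\beta,\overline\beta,\underline S$ are fixed. The parameters that vary are

$$0<\mu\le1,\qquad 0\le\eta\le1,\qquad 0<\sigma\le1.$$

For the worst-case lower bounds we assume that an endemic state is possible. Precisely, there are fixed $a_*,b_*\in(\underline\beta,\overline\beta)$ with

$$S_*:=\frac{\gamma\nu}{a_*b_*}\in(\underline S,1).\tag{3}$$

The letters $c,C$ denote positive constants that may change from line to line. These constants, and those implicit in $O$ and $\Theta$, depend only on the fixed numbers.

**Lemma 1 (A priori estimates).** *Consider a solution of (1) with rates in $[\underline\beta,\overline\beta]$, positive components, $S+I\le1$ and $V\le1$. Then:*

1. *$\langle y\rangle\le\mu$ and $\langle I\rangle\le\mu/\gamma$;*
2. *$V(t)/I(t)\ge\min\{V(0)/I(0),c\}$ for all $t\ge0$;*
3. *$S(t)\ge c\,S(0)$ for all $t\ge0$.* □

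The proof is in Appendix A. By item 3, a lower bound on $S(0)$ already provides a level $\underline S$ independent of $\mu$.

Both lower bounds compare solutions that have the same transmission rates. The following coordinates are convenient for this.

**Lemma 2 (Dynamics of the relative deviations).** *Let $(S,I,V)$ be a solution in $\mathcal D$, and put*

$$S'=S+x(1-S),\quad I'=(1+p)I,\quad V'=(1+q)V,\quad z=q+(1+q)\,x\,\frac{1-S}{S}.$$

*Then $y':=aS'V'=(1+z)y$. Moreover, $(S',I',V')$ solves (1) with the same rates if and only if*

$$\dot x=-\frac{y}{1-S}(z+x),\qquad \dot p=\frac yI(z-p),\qquad \dot q=\frac{bI}{V}\big(p-q-p(1+q)V\big).\tag{4}$$

□

*Proof.* The formula for $y'$ follows by multiplication. For (4), differentiate the quotients $1-x=(1-S')/(1-S)$, $1+p=I'/I$ and $1+q=V'/V$. ∎

## IV. Componentwise observers: a lower bound

Consider an observer that produces a box

$$\mathcal B(t)=[S^-,S^+]\times[I^-,I^+]\times[V^-,V^+]$$

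with continuous endpoints and $\mathcal B(0)=\mathcal B_0$. We call it *componentwise* if, for all $t_0<t_1$, every solution that is compatible on $[t_0,t_1]$ and lies in $\mathcal B(t_0)$ at time $t_0$ lies in $\mathcal B(t_1)$ at time $t_1$.

This is the ordering property of [1, Theorem 1], stated from an arbitrary initial time. It holds whenever the componentwise errors obey a positive system, as in [1, Lemma 3]. Adapting those observers to noise, by replacing $y$ with the appropriate bound $y^\pm$, only adds nonnegative inputs to that system. They are therefore componentwise for all the gains allowed in [1], including estimate-dependent ones.

**Theorem 1 (Residual width of componentwise observers).** *Let $0<\delta<1$. Consider a solution of (1), with arbitrary rates in $[\underline\beta,\overline\beta]$, such that*

$$\underline S+\delta\le S\le1-\delta,\qquad 0<I,V\le\delta^2/8\qquad\text{for all }t\ge0.\tag{5}$$

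*Take the record $a^\pm=a$, $b^\pm=b$, $y^\pm=e^{\pm\sigma/2}y$. Assume that, in the coordinates of Lemma 2, $\mathcal B_0$ contains the states with $|x|\le\delta\sigma/4$ and $|p|,|q|\le\sigma/4$. Then every componentwise observer satisfies*

$$W(t)\ge\frac{\delta^2\sigma}{6}\qquad\text{for all }t\ge0.$$

□

See Appendix B for the proof. Under (3), the endemic equilibrium with rates $a_*,b_*$ has $S=S_*+O(\mu)$ and $I,V=O(\mu)$. It thus satisfies (5) for small $\mu$, with $\delta$ independent of $\mu$. Hence the worst-case mean width of every componentwise observer is at least $c\sigma$, even for $\eta=0$.

## V. A new observer: definition and monotonicity properties

A bounded relative error has little effect on the growth rate of the incidence over a long period, and this growth rate depends on $S$. To use this information, we keep track of the correlation between $S$ and the level of infection.

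Given a constant gain $k\in(0,1]$, set

$$u=\ln I-\frac1k\ln S,\qquad v=\ln V-\frac1k\ln S,\qquad h=\frac{\dot S}{S}=\frac{\mu-y}{S}-\mu.$$

Then $S=(Ie^{-u})^k$, and (1) gives

$$\dot u=a\,(Ie^{-u})^ke^{v-u}-g-\frac hk,\qquad \dot v=b\,e^{u-v}-bI-\nu-\frac hk.\tag{6}$$

The first part of the observer integrates the measurements:

$$\dot I^\pm=y^\pm-gI^\pm,\qquad \dot\Sigma^\pm=\mu(1-\Sigma^\pm)-y^\mp.\tag{7}$$

Let $\Pi_t$ be the projection onto $[\max\{\underline S,\Sigma^-(t)\},\min\{1,\Sigma^+(t)\}]$, and write $r_+=\max\{r,0\}$. The second part is

$$
\begin{aligned}
\dot u^\pm&=a^\pm\,(I^\pm e^{-u^\pm})^k\,e^{v^\pm-u^\pm}-g-h^\mp/k,\\
\dot v^\pm&=b^\pm e^{u^\pm-v^\pm}-b^\mp I^\mp-\nu-h^\mp/k,
\end{aligned}\tag{8}
$$

where

$$S^\pm=\Pi_t\big((I^\pm e^{-u^\mp})^k\big),\qquad h^\pm=\frac{(\mu-y^\mp)_+}{S^\mp}-\frac{(y^\mp-\mu)_+}{S^\pm}-\mu.\tag{9}$$

The eight states $\Sigma^\pm,I^\pm,u^\pm,v^\pm$ are initialized at the largest and smallest values of $S,I,u,v$ on $\mathcal B_0$. The observer is causal, and its output is $S^\pm$.

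**Theorem 2 (Enclosure property).** *For every record, the solution of (7)–(9) exists for all $t\ge0$. Every feasible solution satisfies*

$$S^-\le S\le S^+,\quad I^-\le I\le I^+,\quad u^-\le u\le u^+,\quad v^-\le v\le v^+.$$

□

*Proof.* By linearity, $0<I^-\le I\le I^+$ and $\Sigma^-\le S\le\Sigma^+$. In particular $\Pi_t$ is well defined and fixes $S(t)$.

Write (8) as $\dot\xi=F(t,\xi)$, with $\xi=(u^+,v^+,-u^-,-v^-)$. The functions $S^+$ and $-S^-$ are nondecreasing in $\xi$, hence so are $h^+$ and $-h^-$. Inspection of the remaining terms shows that $F_i$ is nondecreasing in $\xi_j$ for $j\ne i$.

Evaluating (9) at $\xi_0=(u,v,-u,-v)$ gives bounds on $S$, and therefore bounds on $h$. By (6), $\dot\xi_0\le F(t,\xi_0)$.

We conclude by Kamke's comparison argument [16]. Let $d=(\xi_0-\xi)_+$, taken componentwise. Where $d_i>0$, we have $\dot d_i\le F_i(t,\xi+d)-F_i(t,\xi)$ almost everywhere. Since $F$ is locally Lipschitz in $\xi$ and $d(0)=0$, Gronwall's lemma gives $d=0$. This proves the bounds on $u$ and $v$, and hence on $S$.

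Finally, consider a bounded time interval. The functions $h^\pm$ and $(I^+e^{-u^+})^k$ are bounded there. Thus the derivative of $\max\{u^+,v^+\}$ is bounded above, and $\dot u^-,\dot v^-$ are bounded below. Together with the enclosure, this excludes blow-up. ∎

## VI. Convergence properties and optimality

We first bound the width of the new observer. The rates may vary in any way, and the epidemic may persist, die out or recur in bursts.

**Theorem 3 (Mean width of the estimates).** *For every record and every $k\in(0,1]$, the observer (7)–(9) satisfies*

$$\limsup_{t\to\infty}W(t)\le\frac{2\sigma}{\underline S},\qquad \langle W\rangle\le2\eta+C\sigma\Big(k+\frac\mu k\Big).$$

*In particular, $k=\sqrt\mu$ gives $\langle W\rangle\le2\eta+C\sigma\sqrt\mu$.* □

The proof, in Appendix C, uses a piecewise linear Lyapunov function. The gain does not depend on $\eta$ or $\sigma$.

The matching lower bound rests on an example. Two distinct periodic epidemics can have exactly the same, nearly constant, transmission rates, while their incidences remain close forever.

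**Lemma 3 (Two coexisting cycles).** *Assume (3). There is $c_0>0$ such that, for all $\epsilon,\mu\in(0,c_0]$, there exist a smooth periodic rate $a(t)$ and two periodic solutions $(S,I,V)$, $(S',I',V')$ in $\mathcal D$, both with rates $(a,b_*)$, for which*

$$|a-a_*|+|S-S_*|\le C\sqrt\mu,\qquad I,V\le C\mu,$$

$$\Big|\ln\frac{y'}y\Big|\le2\epsilon,\qquad \Big\langle\Big(\ln\frac{S'}{S}\Big)_+\Big\rangle\ge c\,\epsilon\sqrt\mu .$$

□

**Theorem 4 (Lower bound for all estimators).** *Assume (3). There are constants $\kappa,\mu_0>0$, depending only on the fixed numbers, such that for $\mu\le\mu_0$,*

$$E(\eta,\sigma,\mu)\ge\begin{cases}2\eta+c\,\sigma\sqrt\mu&\text{if }\eta\le\kappa\sigma,\\ 2\kappa\sigma&\text{if }\eta>\kappa\sigma.\end{cases}$$

□

These statements are proved in Appendices D and E. Together, Theorems 3 and 4 give, for $\mu\le\mu_0$,

$$E(\eta,\sigma,\mu)=\begin{cases}2\eta+\Theta(\sigma\sqrt\mu)&\text{if }\eta\le\kappa\sigma,\\ \Theta(\sigma)&\text{if }\eta>\kappa\sigma.\end{cases}\tag{10}$$

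By Theorem 1, componentwise observers miss this optimum by a factor of at least $c\mu^{-1/2}$ whenever $\eta\le\sigma\sqrt\mu$.

**Remark 1 (On epidemic bursts).** The time average in (10) matters. Take constant rates and a solution in $\mathcal D$ with $V(0)\ge I(0)$. By Lemma 1, $|\dot y/y|\le K$ for a constant $K\ge1$. The solution and its time shift by $\sigma/K$ are therefore feasible for a common record with $\eta=0$. On that record, every estimator has

$$W(t)\ge S(t)-S(t+\sigma/K)\ge\frac\sigma K\Big(\frac{y(t)}e-\mu\Big).$$

A width of order $\sigma$ is thus unavoidable while the incidence is of order one. Bursts accelerate the observers of [1], but under uncertain reporting they also force every interval to be wide. □

## VII. Numerical illustration

We use the parameter values of [1] without seasonality, in day$^{-1}$:

$$\mu=3.4\times10^{-5},\quad \gamma=0.14,\quad \nu=0.025,\quad a=0.2102,\quad b=0.1.$$

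We take $\underline S=0.1$. The endemic equilibrium has $S\approx0.1667$. The rounded figures below come from the stationary equations, not from simulation.

Suppose first that the rates are known and $y^\pm=(1\pm0.2)y$.

| Method | Interval for $S$ |
|---|---|
| Integration (7) alone | tends to $[0.000,\,0.333]$ |
| Any componentwise observer | contains $[0.144,\,0.199]$ |
| Stationary solution of (7)–(9), $k=0.06$ | $[0.158,\,0.176]$ |

The second row follows from the argument of Appendix B, applied to the four points

$$(x,p,q)=(0.039,0,-0.199),\quad(-0.028,0,0.199),\quad\pm(10^{-4},0.1993,0.199).$$

It holds when $\mathcal B_0$ contains these points. The third row solves

$$ab\,S^\pm=1.5^{\pm k}\,(g+h^\pm/k)(\nu+bI^\pm+h^\pm/k).$$

The stationary interval is about three times narrower than any componentwise one.

Suppose next that both rates are known within 10%, as in [1]. The equilibria for the two extreme choices have $S\approx0.138$ and $S\approx0.206$, and their incidences differ by a factor $1.086$. As soon as $e^\sigma\ge1.09$, they are feasible for a common record. No estimator can then remove an error of about 20% around the midpoint, the size observed in [1].

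## VIII. Conclusion

Under the assumptions of Sections II and III, formula (10) gives the best guaranteed mean accuracy on the susceptibles for small $\mu$. When $\eta\le\kappa\sigma$, the contribution of the transmission rates is identified exactly, and that of the reporting error up to a constant factor. An observer of dimension 8 achieves this accuracy, whereas componentwise observers retain a worst-case width of order at least $\sigma$. We have not determined the best constant in front of $\sigma\sqrt\mu$.

## Appendix

### A. Proof of Lemma 1

Integrating (1) gives $\int_0^Ty\le\mu T+1$ and $g\int_0^TI\le\int_0^Ty+1$. This proves item 1.

The ratio $\rho=V/I$ satisfies

$$\dot\rho=b+(g-\nu-bI)\rho-aS\rho^2\ge\underline\beta-(\nu+\overline\beta)\rho-\overline\beta\rho^2 .$$

The right-hand side is positive for $\rho\le c$, which proves item 2.

For item 3, let $S_1=\gamma\nu/(4\overline\beta^2)$. On any interval where $S\le S_1$,

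$$\frac d{dt}\Big(\overline\beta I+\frac\gamma2V\Big)\le\Big(\overline\beta^2S-\frac{\gamma\nu}2\Big)V\le-\frac{\gamma\nu}4V,$$

so $\int V\le C$ on that interval. Since $\dot S\ge-\overline\beta VS$, we obtain $S(t)\ge c\min\{S(0),S_1\}$. Item 3 follows because $S(0)\le1$. ∎

### B. Proof of Theorem 1

Let $\epsilon=\sigma/6$, $\bar x=\delta\epsilon/2$ and $\bar p=(1+\delta^2/4)\epsilon$. Let $\mathcal C(t)$ be the box of states with

$$|x|\le\bar x,\qquad |p|\le\bar p,\qquad |q|\le\epsilon .$$

By (5), $\mathcal C(t)$ lies in the interior of $\mathcal D$. On it, $|x|/S\le\epsilon/2$ and $5/6\le1+q\le7/6$. Hence

$$|z|<2\epsilon<1-e^{-\sigma/2}.$$

A solution with rates $a,b$ that starts in $\mathcal C(t_0)$ is therefore compatible for a short time after $t_0$.

We examine four points of $\mathcal C(t_0)$. At $(x,p,q)=\pm(\bar x,0,-\epsilon)$, the quantity

$$z+x=q+\frac xS\big(1+q(1-S)\big)$$

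has the strict sign of $q$, since its second term is at most $7\epsilon/12$ in absolute value. At $(x,p,q)=\pm(\bar x,\bar p,\epsilon)$, we have

$$\pm(z-p)\ge\epsilon\Big(1+\frac{5\delta^2}{12}\Big)-\bar p>0$$

and

$$\pm\big(p-q-p(1+q)V\big)\ge\epsilon\Big[\Big(1+\frac{\delta^2}4\Big)\Big(1-\frac{7\delta^2}{48}\Big)-1\Big]>0 .$$

These expressions are continuous along solutions, and the factors $y/(1-S)$, $y/I$, $bI/V$ in (4) are positive. For a short time, the solutions issued from the first two points thus satisfy $\pm x\ge\bar x$. Those issued from the last two satisfy $\pm p\ge\bar p$ and $\pm q\ge\epsilon$. Any box that contains these four solutions at time $t$ contains $\mathcal C(t)$.

Consequently, for a componentwise observer, the inclusion $\mathcal C(t_0)\subset\mathcal B(t_0)$ persists for a short time after $t_0$. It holds at time $0$, and the set of times at which it holds is closed. Hence it holds for all $t\ge0$.

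So $[S^-,S^+]$ contains a subinterval of $(0,1]$ of length $2\bar x(1-S)\ge\delta^2\sigma/6$. The logarithmic width of such an interval is at least its length. ∎

### C. Proof of Theorem 3

Fix a feasible solution.

*Step 1: the estimates (7).* By (2), $y^+-y^-\le2\sigma y$. Hence the function $D=\Sigma^+-\Sigma^--2\sigma(1-S)$ satisfies $\dot D\le-\mu D$. Since $1-S\le1-\underline S<1$, we get

$$S^+-S^-\le2\sigma\quad\text{for large }t.\tag{11}$$

As $S^-\ge\underline S$, this proves the first assertion of the theorem.

Next, $e^{gt}(I^+-e^\sigma I^-)$ is nonincreasing. Also $e^{gt}I^-\to\infty$, because its logarithmic derivative is $y^-/I^-\ge e^{-1}aSV/I$, which is bounded away from zero by Lemma 1. Therefore

$$\ell:=\ln(I^+/I^-)\le2\sigma\quad\text{for large }t.\tag{12}$$

*Step 2: auxiliary ratios.* Put $m^\pm=(I^\pm e^{-u^\pm})^k$ and $\rho^\pm=e^{v^\pm-u^\pm}$. Theorem 2 and (12) give $m^+\le e^2$ and $m^-\ge e^{-2}\underline S$ for large $t$. By (8),

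$$\dot\rho^\pm=b^\pm+(g-\nu-b^\mp I^\mp)\rho^\pm-a^\pm m^\pm(\rho^\pm)^2 .$$

It follows that

$$
\begin{aligned}
\dot\rho^+&\ge\underline\beta-(\nu+\overline\beta)\rho^+-e^2\,\overline\beta\,(\rho^+)^2,\\
\dot\rho^-&\le\overline\beta+(\gamma+1)\rho^--e^{-2}\underline S\,\underline\beta\,(\rho^-)^2 .
\end{aligned}
$$

Hence, for large $t$,

$$m^-\ge c,\qquad \rho^+\ge c,\qquad \rho^-\le C.\tag{13}$$

From now on, $t$ is large enough for (11)–(13) to hold.

*Step 3: dynamics of the gaps.* Define

$$P=u^+-u^-,\quad Q=v^+-v^--\eta,\quad X=Q-P,\quad w=k(P-2\sigma)-2\eta,$$

$$f=\frac{h^+-h^-}{k}+b^+I^+-b^-I^-\ \ge0 .$$

Then $m^+/m^-=e^{k(\ell-P)}\le e^{-w-2\eta}$ and $\rho^+/\rho^-=e^{X+\eta}$. Subtracting the equations in (8) and using (2) gives

$$\dot P\le a^-m^-\rho^-\,(e^{X-w}-1)+f,\qquad \dot Q\le\frac{b^-}{\rho^-}\,(e^{-X}-1)+f.\tag{14}$$

The projection $\Pi_t$ does not increase logarithmic distances, so

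$$W\le k(P+\ell)\le2\eta+4k\sigma+w.\tag{15}$$

*Step 4: a Lyapunov function.* Let

$$\phi=\tfrac12\min\{w_+,1\},\qquad U=\max\{0,\ w+kX,\ w+k\phi\}.$$

We claim that, almost everywhere,

$$\dot U\le-ck\min\{U,1\}+2kf.\tag{16}$$

At almost every time, $\dot U$ equals the derivative of any term that attains the maximum. We use the inequality $1-e^{-r}\ge\frac12\min\{r,1\}$ for $r\ge0$, and distinguish three cases.

- If $U=0$, then $\dot U=0$ and (16) holds.

- If $U=w+kX$, then $X\ge\phi\ge0$ and $\dot U=k\dot Q$. By (13) and (14), $\dot Q\le-c\min\{X,1\}+f$. Moreover, $\min\{U,1\}\le2\phi+\min\{X,1\}\le3\min\{X,1\}$. This gives (16).

- If $U=w+k\phi>0$, then $w>0$ and $X\le\phi$. Thus $X-w\le-\phi$, and $\rho^-=\rho^+e^{-X-\eta}\ge c$. By (13) and (14), $\dot P\le-c\phi+f$. Now $w+k\phi$ is a piecewise affine function of $w$ with slopes in $[1,3/2]$, and $\dot w=k\dot P$. Since $\min\{U,1\}\le3\phi$, this gives (16).

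As $U\ge0$, integrating (16) yields $\langle\min\{U,1\}\rangle\le C\langle f\rangle$. We also have $w\le U$ and $W\le\ln(1/\underline S)$. With (15), these give $W\le2\eta+4k\sigma+C\min\{U,1\}$. Therefore

$$\langle W\rangle\le2\eta+4k\sigma+C\langle f\rangle.\tag{17}$$

*Step 5: the mean of $f$.* By (9) and (11),

$$h^+-h^-\le\frac{y^+-y^-}{\underline S}+\frac{(\mu+y^+)(S^+-S^-)}{\underline S^2}\le C\sigma(\mu+y).$$

By (12), $b^+I^+-b^-I^-\le C(\eta+\sigma)I$. Lemma 1 then gives

$$\langle f\rangle\le C\sigma\mu/k+C\eta\mu .$$

If $\eta\le\sigma/\underline S$, the second term is absorbed by the first, and (17) proves the theorem. Otherwise, Step 1 already gives $\langle W\rangle\le2\sigma/\underline S<2\eta$. ∎

### D. Proof of Lemma 3

Set

$$\tau=\frac1\gamma+\frac1\nu,\qquad \omega=\Big(\frac{\mu(1-S_*)}{\tau S_*}\Big)^{1/2},\qquad s=\omega t,\qquad r=\epsilon+\omega .$$

*Step 1: the first solution.* For $\theta\in\mathbb C$ with $|\theta|\le1/2$, prescribe the incidence

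$$y=\mu(1-S_*)Y,\qquad Y=1+\operatorname{Re}(\theta e^{-2is}).$$

With this $y$ and $b=b_*$, the three differential equations in (1) can be solved in turn as stable scalar linear equations. Let $S,I,V$ be their unique periodic solutions, which depend continuously on $\theta$. The estimates below are uniform in $\theta$.

Explicit integration gives $S-S_*=O(\mu/\omega)=O(\omega)$. The functions $I,V$ are positive and $O(\mu)$. The differences $d_1=I-y/g$ and $d_2=V-b_*I/\nu$ satisfy

$$\dot d_1=-gd_1-\dot y/g,\qquad \dot d_2=-\nu d_2-b_*VI+b_*gd_1/\nu .$$

Since $\dot y=O(\mu\omega)$, both differences are $O(\mu\omega)$. For small $\mu$ we obtain

$$\frac yI=\gamma+O(\omega),\qquad \frac{b_*I}{V}=\nu+O(\omega),\qquad \frac y{1-S}=\mu\big(Y+O(\omega)\big).\tag{18}$$

Define $a=y/(SV)$. Then $a=a_*+O(\omega)$, and $(S,I,V)$ is an exact periodic solution of (1).

*Step 2: rescaling the deviations.* We seek a periodic solution of (4), in the linear coordinates

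$$\zeta=\frac{p/\gamma+q/\nu}{\epsilon\tau},\qquad \psi=\frac{(1-S_*)\,x}{\epsilon\omega\tau S_*},\qquad \chi=\frac{\nu(p-q)}{\epsilon\omega}.$$

In the region $|\zeta+i\psi|\le2$, $|\chi|\le4$, both $p$ and $q$ equal $\epsilon(\zeta+O(\omega))$. Also $x=O(\epsilon\omega)$ and $z-q=\epsilon\omega(\tau\psi+O(r))$. By (4) and (18),

$$\dot x=\epsilon\mu\big(-Y\zeta+O(r)\big),\quad \dot p=\epsilon\omega\big(\gamma\tau\psi-\gamma\chi/\nu+O(r)\big),\quad \dot q=\epsilon\omega\big(\chi+O(r)\big).$$

Consequently,

$$\frac{d\zeta}{ds}=\psi+O(r),\qquad \frac{d\psi}{ds}=-Y\zeta+O(r),\qquad \frac{d\chi}{dt}=(\gamma+\nu)(\psi-\chi)+O(r).\tag{19}$$

The complex amplitude $Z=(\zeta+i\psi)e^{is}$ then satisfies

$$\frac{dZ}{ds}=-i(Y-1)\,\zeta e^{is}+O(r).\tag{20}$$

Start from $Z=1$ and $\chi=\chi_0\in[-3,3]$, with $|\theta|\le\theta_0$. As long as $s\le2\pi$ and the solution stays in the region, (20) gives

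$$|Z-1|\le4\pi|\theta|+O(r)\le\frac1{20},\tag{21}$$

provided $\theta_0$ and $r$ are small. The last equation of (19) prevents $\chi$ from leaving $[-3,3]$. The solution therefore stays in the region for all $s\in[0,2\pi]$.

*Step 3: closing the orbit.* By (21), $\zeta=\cos s+O(|\theta|+r)$. Since

$$\int_0^{2\pi}\operatorname{Re}(\theta e^{-2is})\cos s\;e^{is}\,ds=\frac\pi2\,\theta,$$

integration of (20) gives

$$Z|_{s=2\pi}=1-\frac{i\pi}2\theta+R(\theta,\chi_0),\qquad |R|\le C(|\theta|^2+r),$$

where $R$ is continuous. Fix $\theta_0$ so that also $C\theta_0\le1/2$. Then take $c_0$ so small that $Cr\le\theta_0/2$. The continuous map

$$(\theta,\chi_0)\longmapsto\Big(\frac{2R(\theta,\chi_0)}{i\pi},\ \chi|_{s=2\pi}\Big)$$

sends $\{|\theta|\le\theta_0\}\times[-3,3]$ into itself. By Brouwer's theorem it has a fixed point. At that point, $Z$ and $\chi$ return to their initial values at $s=2\pi$. Lemma 2 then provides a second periodic solution with the same rates.

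For small $c_0$, both solutions lie in $\mathcal D$. From $z=\epsilon(\zeta+O(\omega))$ and (21) we get $|\ln(y'/y)|\le2\epsilon$. Finally,

$$\ln(S'/S)=\epsilon\omega\tau\big(\psi+O(\omega)\big),\qquad |\psi+\sin s|\le\frac1{20}.$$

The mean of the positive part of $\ln(S'/S)$ is thus at least

$$\epsilon\omega\tau\Big(\frac1\pi-\frac1{20}-O(\omega)\Big)\ge\frac{\epsilon\omega\tau}{4}.$$

Since $\omega$ is a fixed multiple of $\sqrt\mu$, this completes the proof. ∎

### E. Proof of Theorem 4

Apply Lemma 3 with $\epsilon=\sigma\min\{c_0,1/4\}$. Assume first that $\eta\le\kappa\sigma$, where $\kappa$ is a small constant chosen below.

We construct a third solution. For $\eta_1\in[0,\eta]$, put

$$\lambda=\frac{1-S_*e^{-2\eta_1}}{1-S_*}=1+O(\eta),$$

$$S''=1-\lambda(1-S),\qquad I''=\lambda I,\qquad V''=\lambda e^{\eta_1}V.$$

For small $\kappa$ and $\mu_0$, this trajectory lies in $\mathcal D$. Substitution shows that it solves (1), with incidence $y''=\lambda y$ and rates

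$$a''=a\,e^{-\eta_1}\frac S{S''},\qquad b''=b_*\,e^{\eta_1}\frac{1-V}{1-V''}.$$

As a function of $S$, the quantity $\ln(S/S'')$ equals $2\eta_1$ at $S_*$ and has derivative $(1-\lambda)/(SS'')=O(\eta)$. Also $\ln\big((1-V)/(1-V'')\big)=O(\eta\mu)$. Hence there is a constant $K$, independent of $\eta_1$, such that each of

$$\Big|\ln\frac S{S''}-2\eta_1\Big|,\qquad \Big|\ln\frac{a''}a-\eta_1\Big|,\qquad \Big|\ln\frac{b''}{b_*}-\eta_1\Big|$$

is at most $K\eta\sqrt\mu$. Require $K\sqrt{\mu_0}\le1/2$ and choose $\eta_1=(1-K\sqrt\mu)\eta$. Then

$$a\le a''\le e^\eta a,\qquad b_*\le b''\le e^\eta b_*,\qquad \ln\frac S{S''}\ge2\eta-3K\eta\sqrt\mu .$$

Now take

$$[a^-,a^+]=[a,e^\eta a],\qquad [b^-,b^+]=[b_*,e^\eta b_*],\qquad y^\pm=e^{\pm\sigma/2}y,$$

and let $\mathcal B_0$ contain the three initial states. For small $\kappa$ and $\mu_0$, the bounds on the rates lie in $[\underline\beta,\overline\beta]$, and $0\le\ln\lambda\le\sigma/2$. This is therefore a record for which all three solutions are feasible.

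On this record, every estimator has $S^+\ge\max\{S,S'\}$ and $S^-\le S''$. Thus

$$W\ge\ln\frac S{S''}+\Big(\ln\frac{S'}S\Big)_+ .$$

By Lemma 3, there is a constant $c_1>0$, independent of $\kappa$, such that

$$\langle W\rangle\ge2\eta-3K\kappa\sigma\sqrt\mu+c_1\sigma\sqrt\mu .$$

Taking $\kappa\le c_1/(6K)$ proves the first case.

The set of records grows with $\eta$, so $E$ is nondecreasing in $\eta$. For $\eta>\kappa\sigma$ it follows that $E(\eta,\sigma,\mu)\ge E(\kappa\sigma,\sigma,\mu)\ge2\kappa\sigma$. ∎
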